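\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathbf{Rev}}
\newcommand{\loss}{\mathbf{Loss}}
\newcommand{\HH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tight Revenue Bounds for Robust Clearing Price Mechanisms\\ with Impatient Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a reserve price is repeatedly reset to the clearing price of the latest bids, a bid below the current reserve can be lowered for free. We determine how much revenue this costs when bidders discount each stage by a small factor $\gamma$ and never overbid. Under regularity conditions on the values, adding hidden Cauchy noise to the clearing price keeps the long-run revenue per stage within $O(\gamma\log(1/\gamma))$ of the truthful clearing price revenue, in every Nash equilibrium and for any number of bidders. We construct regular markets in which every mechanism whose reserve does not much exceed the clearing price of the latest bids loses $\Omega(\gamma\log(1/\gamma))$. In the same markets, adding Laplace noise to the price, as proposed by Feng and Lahaie, loses $\Omega(\sqrt\gamma)$ at every noise level. Finally, their smoothing mechanism can cycle. With two or more i.i.d.\ bidders whose density is decreasing at the clearing price, a fixed small noise and $\gamma\to0$, its equilibrium reserve alternates between nearly zero and nearly the clearing price.
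\end{abstract}

\section{Introduction}

Clearing prices are a convenient way to learn an anonymous reserve for second price auctions. They minimize a convex loss, and one parameter controls how often the item is sold~\citep{Shen19}. Because bidders can lower a learned price by shading their bids, \citet{FL21} proposed two \emph{robust clearing price} (RCP) mechanisms. DP-RCP adds Laplace noise of scale $1/\eps$ to the clearing price, and sRCP adds it to the training bids. They bound the revenue lost to the noise by $O(1/\eps)$ and $O(1/\sqrt\eps)$ respectively, and they compute a local measure of the incentive to shade.

These revenue bounds are relative to the clearing price of the \emph{submitted} bids, which may itself have been manipulated. A seller would prefer a guarantee relative to the clearing price of the \emph{true} values, with bidders in equilibrium. In this paper we ask how strong such a guarantee can be, and which noise achieves it.

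The answer depends on an effect that is absent from the two-stage analysis of~\citet{FL21}, where bids are collected under a zero reserve. In later stages of their multi-stage model, bids are collected under a reserve close to the clearing price. A bid below the reserve loses whatever its size, yet these bids determine how far the price falls when a little demand is withheld.

An informal calculation shows what is needed. Pushing the next price down by $g$ earns a bidder about $\gamma g$, where $\gamma$ is her discount factor per stage. She pays for this in the auctions whose reserve falls between the new price and the true clearing price, and a reserve at distance $y$ below the latter costs her about $y^2$. To deter every $g$, the reserve should therefore have density about $\gamma/y^2$ at distance $y$. This is the tail of a Cauchy distribution, and its first moment over $[\gamma,1]$ is $\gamma\ln(1/\gamma)$.

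\medskip\noindent\textbf{Our Contributions.}
We assume throughout that bidders do not overbid and do not see the draw of a random reserve before bidding.

We first show that DP-RCP with Cauchy noise of scale $\Theta(\gamma)$ has long-run revenue loss $O(\gamma\log(1/\gamma))$ in markets satisfying three regularity conditions (Theorem~\ref{thm:upper}). The bound holds in every Nash equilibrium, including mixed and collusive ones. Its constant depends on the regularity parameters and not on the number of bidders. A pure equilibrium exists if ties favor the higher value (Proposition~\ref{prop:exist}).

We then prove a matching lower bound for small $\gamma$, any number of bidders and any clearing parameter $\lambda\in(0,1)$ (Theorem~\ref{thm:lower}). It covers every mechanism whose reserve exceeds the clearing price of the latest bids by a slack of at most $\gamma^{2/3}$, in the sense of Definition~\ref{def:clearing}. The mechanism may even know the value distributions. In the same markets, familiar designs are polynomially worse (Theorem~\ref{thm:light}). Laplace or Gaussian noise on the price loses $\Omega(\sqrt\gamma)$ at every scale, which is tight for Laplace noise (Proposition~\ref{prop:laplace}). Among mechanisms with small slack, deterministic reserves lose $\Omega(\sqrt\gamma)$, and mixing them with a uniformly random reserve loses $\Omega(\gamma^{2/3})$.

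Lastly, we consider sRCP with two or more i.i.d.\ bidders whose density is positive and is decreasing at the clearing price. For a fixed small noise and sufficiently small $\gamma$, the reserve collapses in every other stage of any pure equilibrium, so the seller gives up about half of the benefit of the reserve. In mixed equilibria the same cycle occurs with high probability over any fixed horizon (Theorem~\ref{thm:cycle}).

\medskip\noindent\textbf{Related Work.}
The closest work is~\citet{FL21}, from which we take the multi-stage model and the two RCP mechanisms. Our benchmark differs from theirs, so our lower bounds limit extensions of their theorems and do not contradict them. They measure incentives by the metric of~\citet{DLMZ20}, which \citet{DLMZ21} also use to compare reserve policies. That metric considers infinitesimal uniform shading, whereas we allow arbitrary monotone shading. \citet{KN21} show that updating a common reserve invites shading. \citet{Nedelec19} study how bidders can exploit learned reserves, and \citet{Deng20} bound the influence of a few samples on the empirical monopoly price.

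Using a random price to make misreports costly goes back to~\citet{BDM64}, and \citet{NST12} combine a related device with differential privacy. In repeated auctions with discounting bidders, \citet{Amin13}, \citet{Liu18} and \citet{Golrezaei19} use uniformly random prices and weigh the cost of a lie against its discounted benefit. Our upper bound starts from the same comparison. These papers, and the delay technique of~\citet{Haghtalab22}, obtain small average regret by reacting to bids slowly. Such algorithms lie outside our lower bound, which quantifies the cost of following the latest stage.

The sensitivity of a clearing price to bids that are never executed is familiar from uniform price auctions~\citep{Wilson79,BZ93}. \citet{NRS07} add Cauchy noise to a median for a different purpose, namely privacy under smooth sensitivity. We are not aware of earlier bounds that identify the optimal order of the loss, or the tail needed to attain it, for clearing price reserves with discounting bidders.

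\section{Preliminaries}\label{sec:prelim}

There are $n$ bidders with independent values $v_i\in[0,1]$. The CDF $D_i$ of $v_i$ has a density on $(0,1]$ and may have an atom at $0$, which represents absence from an auction. Let $m_i=\max_{j\ne i}v_j$ have CDF $G_i=\prod_{j\neq i}D_j$, and let $D^{(1)}=\prod_iD_i$. Superscripts $(1)$ and $(2)$ on a profile denote its largest and second largest entries. When $n=1$, the second largest entry and $m_1$ are $0$.

The \emph{demand} at price $x$ is $Q(x)=\sum_i\PP(v_i>x)$. We fix a parameter $\lambda\in(0,Q(0))$ and let $p^c=\min\{x\ge0:Q(x)\le\lambda\}$ be the true clearing price. Thus $0<p^c<1$ and $Q(p^c)=\lambda$.

\subsection{Multi-stage Model with Discounting}

Each stage $t=1,2,\dots$ consists of a continuum of second price auctions with fresh values.
\begin{itemize}
\item The seller announces a distribution $P_t$ of reserves on $[0,1]$. In stage 1 the reserve is $0$.
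\item The bidders simultaneously choose weakly increasing bidding functions $\beta_{i,t}$ with $0\le\beta_{i,t}(v)\le v$.
\item In each auction a reserve $r\sim P_t$ is drawn independently of the values. The highest of the bids $b_i=\beta_{i,t}(v_i)$ wins if it is at least $r$, and pays $\max(r,b^{(2)})$. Ties are broken by any fixed rule.
\end{itemize}
A \emph{mechanism} is a rule, known to the bidders, that selects $P_{t+1}$ from the bid distributions observed so far. Bidder $i$ maximizes $\E\sum_t\gamma^{t-1}u_{i,t}$, where $u_{i,t}$ is her utility per auction in stage $t$ and $0<\gamma\le1/2$. Strategies may be randomized and may depend on the history. Our results hold whether or not bidders observe their rivals' past bidding functions. An \emph{equilibrium} is a Nash equilibrium of this game.

\subsection{Revenue Loss and the Cost of Misreporting}

The revenue of an auction is $r\1\{b^{(1)}\ge r\}+(b^{(2)}-r)_+$, which is nondecreasing in the bids. Let $\rev(r)$ and $U_i(r)$ be the expected revenue and the expected utility of bidder $i$ when everyone is truthful. Then
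\begin{equation}\label{eq:basic}
\rev'(r)=\sum_iG_i(r)\bigl(1-D_i(r)-rD_i'(r)\bigr),\qquad U_i(r)=\int_r^1G_i(x)(1-D_i(x))\,dx .
\end{equation}
The sum $\sum_iG_i(x)(1-D_i(x))$ is the probability that exactly one value exceeds $x$. Hence $\rev'\le1$, and each $U_i$, as well as $U=\sum_iU_i$, is nonincreasing and $1$-Lipschitz.

\begin{definition}[Revenue Loss]
The loss $\ell_t$ is $\rev(p^c)$ minus the revenue per auction under $(P_t,\beta_t)$. We write $\loss_T=\frac1T\sum_{t=1}^T\E\ell_t$.
\end{definition}

Fix the reserve distribution and the bidding functions of one stage. Let $M_i=\max(r,\max_{j\ne i}b_j)$ be the price faced by bidder $i$. Bidding truthfully would give her $\bar u_i=\E(v_i-M_i)_+$. Her \emph{cost} of misreporting and her \emph{windfall} from the others' shading are
\begin{align}
c_i&=\bar u_i-u_i=\E\bigl[(v_i-M_i)_+\1\{i\text{ loses}\}\bigr]\ge0,\notag\\
\xi_i&=\bar u_i-\E U_i(r)=\E\int_r^1\1\bigl\{\max_{j\ne i}b_j\le x<\min(m_i,v_i)\bigr\}\,dx\ge0.\label{eq:windfall}
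\end{align}
In particular, a truthful bidder always receives at least $\E U_i(r)$. We put $c=\sum_ic_i$, $\xi=\sum_i\xi_i$ and $X=\E|r-p^c|$. Their values in stage $t$ are written $c_t,\xi_t,X_t$. Like $\ell_t$, they are random variables determined by $(P_t,\beta_t)$.

Any bidder can switch to truthful bidding from stage $t$ onward, and the bidders' total utility in a stage is at most $1$. So in every equilibrium
\begin{equation}\label{eq:crude}
\E c_t\le\gamma/(1-\gamma)\le2\gamma .
\end{equation}

\subsection{Clearing Mechanisms}

For bidding functions $\beta$, let $Q_\beta(x)=\sum_i\PP(b_i>x)$ and $p_\lambda(\beta)=\min\{x\ge0:Q_\beta(x)\le\lambda\}$. This is the smallest nonnegative minimizer of the clearing loss $\E\sum_i(b_i-p)_++\lambda p$ of~\citet{Shen19}. Since nobody overbids, $p_\lambda(\beta)\le p^c$.

With noise $z$, DP-RCP uses the reserve $p_\lambda(\beta_t)+z$ in stage $t+1$, drawing $z$ afresh for each auction. The sRCP mechanism uses the deterministic reserve
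\[
\min\{x\ge0:\tilde Q_{\beta_t}(x)\le\lambda\},\qquad\text{where }\tilde Q_\beta(x)=\sum_i\PP(b_i+z>x)\text{ and }z\sim\mathtt{Lap}(0,1/\eps).
\]
All reserves are clipped to $[0,1]$. Our lower bounds use only one property of these mechanisms: they do not price much above what the latest bids can bear.

\begin{definition}[Clearing Mechanism]\label{def:clearing}
Let $0\le w_1<\lambda$ and $w_2\ge0$. A mechanism is \emph{$(w_1,w_2)$-clearing} if, after every history,
\[
\E_{r\sim P_{t+1}}\bigl(r-p_{\lambda-w_1}(\beta_t)\bigr)_+\le w_2 .
\]
It may otherwise depend arbitrarily on the history, on $\gamma$ and on the value distributions.
\end{definition}

Here $w_1$ is a slack in quantity and $w_2$ is a slack in price. DP-RCP is $(0,\E\min(|z|,1))$-clearing. The sRCP mechanism is $(w_1,w_2)$-clearing whenever $w_1\ge ne^{-\eps w_2}/2$, because $\tilde Q_\beta(p_{\lambda-w_1}(\beta)+w_2)\le\lambda-w_1+n\PP(z>w_2)$.

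\section{A Heavy-tailed Approach}\label{sec:upper}

In this section we keep the structure of DP-RCP and change only its noise, as shown in Algorithm~\ref{alg:cauchy}. The proofs are in Appendix~\ref{app:upper}.

\begin{algorithm}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{Bids from stage $t$, parameter $\lambda$, noise scale $s$.}
\Output{A reserve $r$ for each auction in stage $t+1$.}
Compute and announce $p_{t+1}=p_\lambda(\beta_t)$.

For each auction, privately draw $z$ with density $\dfrac{s}{\pi(s^2+z^2)}$.

$r\leftarrow\min(1,\max(0,p_{t+1}+z))$.
\caption{DP-RCP with Cauchy Noise\label{alg:cauchy}}
\end{algorithm}

We first check that equilibria exist.

\begin{proposition}\label{prop:exist}
If ties are broken in favor of the higher value, then DP-RCP with Cauchy or Laplace noise has a pure equilibrium.
\end{proposition}

\begin{definition}[Regular Market]\label{def:regular}
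A market is \emph{regular} with parameters $L\ge1$ and $\mu,q,h>0$ if
\begin{enumerate}[label=(\roman*)]
\item $Q$ is $L$-Lipschitz on $[0,1]$, and $Q(x)-\lambda\ge(p^c-x)/\mu$ for $0\le x\le p^c$;
\item $D^{(1)}(p^c)\ge q$;
\item when $n\ge2$, each $D_i$ satisfies $D_i'\ge h(1-D_i)$ almost everywhere on $[p^c,1]$.
\end{enumerate}
\end{definition}

This notion is unrelated to Myerson regularity. Condition (i) plays the role of the Lipschitz assumptions of~\citet{FL21}. Condition (ii) holds with $q=1-\lambda$ whenever $\lambda<1$. After rescaling, the i.i.d.\ truncated lognormal markets in their experiments satisfy all three.

\begin{theorem}[Revenue Guarantee]\label{thm:upper}
There are constants $K$ and $C$, depending only on $L,\mu,q,h$, with the following property. In any regular market, if $K\gamma\le s\le1/2$, then every equilibrium of Algorithm~\ref{alg:cauchy} satisfies
\[
\E\ell_t\le C\bigl(s\ln(1/s)+(2/3)^t\bigr)\qquad\text{for all }t\ge2 .
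\]
In particular, for small $\gamma$ the choice $s=K\gamma$ gives $\limsup_T\loss_T=O(\gamma\ln(1/\gamma))$.
\end{theorem}

\noindent\textbf{Remark.} The seller needs only an upper bound on $\gamma$ and bounds on the regularity parameters. Since $\PP(|z|>y)\le s/y$, we have
\begin{equation}\label{eq:nu}
\nu:=\E\min(|z|,1)\le s+s\ln(1/s).
\end{equation}
With $s=K\gamma$ the mechanism is therefore $(0,O(\gamma\ln(1/\gamma)))$-clearing. For small $\gamma$ it belongs to the class covered by the next theorem.

\section{Lower Bounds for Clearing Mechanisms}\label{sec:lower}

Fix $\lambda\in(0,1)$ and $n\ge1$, and put $\theta=\lambda(1-\lambda)/3$. Choose any positive $\lambda_1,\dots,\lambda_n$ with sum $\lambda$ and $\lambda_1\ge\lambda/2$. In the market $\HH_n$, bidder $i$ has density $3\lambda_i$ on $(2/3,1]$. Bidder 1 also has density $3\theta/2$ on $(0,2/3]$. All remaining mass is at $0$.

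Then $p^c=2/3$ and $Q(0)=\lambda+\theta$, so on all of $[0,1]$
\begin{equation}\label{eq:G}
G_i\ge D^{(1)}\ge1-\lambda-\theta\ge\tfrac23(1-\lambda).
\end{equation}
The market is regular with $L=h=3$, $\mu=2/(3\theta)$ and $q=1-\lambda$. By~\eqref{eq:basic} and~\eqref{eq:G}, we have $\rev'(r)\ge2\theta-\theta=\theta$ for $r<p^c$, and $\rev'(r)=\sum_i3\lambda_iG_i(r)(1-2r)\le-2\theta$ for $r>p^c$. So the clearing price is the optimal anonymous reserve. As shading can only reduce revenue,
\begin{equation}\label{eq:kink}
\ell_t\ge\rev(p^c)-\E_{r\sim P_t}\rev(r)\ge\theta X_t .
\end{equation}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are $\alpha,\gamma_0>0$, depending only on $\lambda$, such that the following holds for $\gamma\le\gamma_0$ and every $n$. For every $(\gamma^{2/3},\gamma^{2/3})$-clearing mechanism, every equilibrium in $\HH_n$ and every $T\ge1$,
\[
\loss_T\ge\alpha\,\gamma\ln(1/\gamma).
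\]
\end{theorem}

The proof uses one deviation for each size $g$ of a price drop. Let $Y_t=(p^c-M_1)_+$ be the discount available to bidder 1 in a random auction of stage $t$. Note that $Y_t\le|r-p^c|$. Let $\Lambda_t=\sum_{k\ge1}\gamma^k\E\ell_{t+k}$.

\begin{lemma}\label{lem:dev}
There is a constant $C_0=C_0(\lambda)$ such that the following holds in every equilibrium in $\HH_n$ of a $(w_1,w_2)$-clearing mechanism with $w_1\le\lambda/2$. For every $t$, every $g\in(0,2/3]$ and every event $B$ determined by $P_t$,
\begin{equation}\label{eq:dev}
\E\Bigl[\1_B\bigl(Y_t^2\1\{Y_t\le g\}+C_0w_1(X_t+w_1)\bigr)\Bigr]\ge\gamma\,\PP(B)\bigl(g-C_0(w_1+w_2)\bigr)-C_0\Lambda_t .
\end{equation}
Moreover, $\frac1T\sum_{t\le T}\Lambda_t\le C_0\gamma\,\loss_T$ for every $T$.
\end{lemma}

\begin{proof}
Let $x=p^c-g$ and $\bar v=p^c+w_1/(3\lambda_1)\le1$. Bidder 1 follows her equilibrium strategy unless $B$ occurs. If it does, then in stage $t$ she bids $x$ on values in $(x,\bar v]$ and is truthful on other values. In all later stages she is truthful. We compare her payoffs on $B$.

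\emph{Stage $t$.} Her equilibrium utility is at most $\bar u_1$. The deviation falls short of $\bar u_1$ only in auctions with $v_1\in(x,\bar v]$ and $M_1\ge x$, and there by at most $(v_1-M_1)_+$. Since $v_1$ is independent of $M_1$, the values up to $p^c$ contribute at most $\frac{3\theta}4\E[Y_t^2\1\{Y_t\le g\}]$. The values in $(p^c,\bar v]$ have probability $w_1$ and contribute at most $w_1(X_t+w_1/\lambda)$.

\emph{Later stages after the deviation.} Whatever the rivals bid in stage $t$, we have
\[
Q_{\beta_t}(x)\le Q(x)-\PP(x<v_1\le\bar v)=\lambda-w_1 .
\]
Hence $p_{\lambda-w_1}(\beta_t)\le x$, and her utility in stage $t+1$ is at least $U_1(x)-w_2$. By~\eqref{eq:G}, $G_1(1-D_1)\ge\theta$ on $[0,p^c]$, so this is at least $U_1(p^c)+\theta g-w_2$. Every $\beta$ has $p_{\lambda-w_1}(\beta)\le p^c+w_1/(3\lambda)$. Her utility in each further stage is thus at least $U_1(p^c)-w_1/(3\lambda)-w_2$.

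\emph{Later stages in equilibrium.} The event in~\eqref{eq:windfall} implies that the integration variable lies in $[b^{(2)},v^{(2)})$. So in any stage the windfall of bidder 1 is at most $\E[(v^{(2)}-r)_+-(b^{(2)}-r)_+]$. This is at most the revenue lost to shading, which is at most the loss of the stage because $\rev(r)\le\rev(p^c)$. With~\eqref{eq:kink},
\[
u_{1,t+k}\le U_1(p^c)+X_{t+k}+\ell_{t+k}\le U_1(p^c)+(1+1/\theta)\ell_{t+k}.
\]

The deviation is not profitable. Combining the three estimates, using $\E[\1_B\ell_{t+k}]\le\E\ell_{t+k}$ and $\sum_{k\ge1}\gamma^k\le2\gamma$, and dividing by $\theta$ gives~\eqref{eq:dev}.

Finally, $0\le\ell_t\le1$ gives $\frac1T\sum_{t\le T}\Lambda_t\le\sum_{k\ge1}\gamma^k(\loss_T+k/T)\le2\gamma\,\loss_T+4\gamma/T$. Stage 1 has reserve $0$, so $\loss_T\ge2\theta/(3T)$ by~\eqref{eq:kink}. The last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
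We may assume $\loss_T\le\gamma^{2/3}$, since otherwise the bound holds for small $\gamma$. Let $Y$ be distributed as $Y_t$ for a uniformly random $t\le T$. By~\eqref{eq:kink},
\[
\E Y\le\frac1T\sum_{t\le T}\E X_t\le\loss_T/\theta .
\]
Take $B$ to be the sure event in~\eqref{eq:dev} and average over $t\le T$. For a constant $C=C(\lambda)$ we obtain
\[
\E\bigl[Y^2\1\{Y\le g\}\bigr]\ge\gamma g-C\gamma^{4/3}\qquad\text{for all }g\in(0,2/3].
\]
Every $y\ge0$ satisfies $y=\int_0^\infty y^2\1\{y\le g\}\,g^{-2}\,dg$. Therefore
\[
\E Y\ge\int_{\gamma^{1/3}}^{2/3}\frac{\gamma g-C\gamma^{4/3}}{g^2}\,dg\ge\frac\gamma3\ln\frac1\gamma-(C+1)\gamma ,
\]
which proves the theorem for small $\gamma$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\gamma\log(1/\gamma)$ is the optimal order of the loss for this class of mechanisms. The next theorem shows that several natural designs do not attain it. Its proof is in Appendix~\ref{app:lower}.

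\begin{theorem}[Other Noise Distributions]\label{thm:light}
There are $\alpha,\alpha',\gamma_0>0$, depending only on $\lambda$ and, in (b), on $Z$, such that the following bounds hold for $\gamma\le\gamma_0$, for all $n$ and $T$, and for every equilibrium in $\HH_n$.
\begin{enumerate}[label=(\alph*)]
\item If the mechanism is $(\alpha\sqrt\gamma,\alpha)$-clearing and each $P_t$ is a point mass, then $\loss_T\ge\alpha'\sqrt\gamma$.
\item Let $Z$ have a symmetric density and finite variance. For every $\sigma\ge0$, DP-RCP with noise $\sigma Z$ has $\loss_T\ge\alpha'\sqrt\gamma$.
\item If the mechanism is $(\alpha\gamma^{2/3},\alpha\gamma^{2/3})$-clearing and each $P_t$ is a mixture of a point mass and the uniform distribution on $[0,1]$, then $\loss_T\ge\alpha'\gamma^{2/3}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} Part (a) covers sRCP whenever $\eps\ge C\ln(n/\gamma)$, for a constant $C=C(\lambda)$. \citet{FL21} introduced sRCP to avoid drawing noise in each auction, and part (a) shows that this convenience has a polynomial cost. Part (b) covers their DP-RCP for every $\eps$. Its exponent is exact, as we also show in Appendix~\ref{app:lower}.

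\begin{proposition}\label{prop:laplace}
There are constants $K,C$, depending only on $\lambda$, such that every pure equilibrium in $\HH_n$ of DP-RCP with noise $\mathtt{Lap}(0,K\sqrt\gamma)$ has $\limsup_T\loss_T\le C\sqrt\gamma$.
\end{proposition}

\section{Cycles under the Smoothing Approach}\label{sec:cycle}

In $\HH_n$, one bidder supplies all the marginal demand below the clearing price. We now show that sRCP can fail even with symmetric bidders. Smoothing gives every losing bid some influence on the next reserve, so each bidder wants to replace such bids by zero. If demand is convex at $p^c$, smoothing also places the reserve slightly above $p^c$. The demand that remains is then less than $\lambda$, and the price collapses. We write $r_t$ for the reserve in stage $t$. The proof is in Appendix~\ref{app:cycle}.

\begin{theorem}[Cycles]\label{thm:cycle}
Let $n\ge2$ bidders share an atomless distribution $D$. Suppose that its density is continuous on $[0,1]$, positive on $(0,1]$, and continuously differentiable near $p^c$ with $D''(p^c)<0$. For each $0<\delta<\min(p^c,1-p^c)/2$, there are $\eps_0$ and a function $\omega$ with $\lim_{\gamma\to0}\omega(\gamma)=0$ such that the following holds for $\eps\ge\eps_0$. In every equilibrium of sRCP and for every $T$, with probability at least $1-T\eps^3\omega(\gamma)$,
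\[
r_t\le\delta\ \text{ for all odd }t\le T,\qquad p^c<r_t\le p^c+\delta\ \text{ for all even }t\le T .
\]
If the equilibrium is pure and $\eps^3\omega(\gamma)<1$, then this pattern holds in all stages and
\[
\liminf_{T}\loss_T\ge\tfrac12\bigl(\rev(p^c)-\rev(0)\bigr)-\delta .
\]
\end{theorem}

\noindent\textbf{Remark.} A truncated lognormal satisfies the hypotheses when $p^c$ lies to the right of its mode. For an example with $\rev(p^c)>\rev(0)$, take $D'(x)=3/2-x$ and choose $\lambda$ so that $p^c=1/3$. Then $1-D(x)-xD'(x)=1-3x+3x^2/2$ is positive on $[0,p^c]$. All these markets are regular, so Theorem~\ref{thm:upper} applies to them. Theorem~\ref{thm:cycle} constrains any equilibrium of sRCP, but we do not prove that one exists.

\section{Conclusion}

For impatient bidders who do not overbid, the best worst-case loss in regular markets among mechanisms that follow the latest clearing price has order $\gamma\log(1/\gamma)$. Replacing the Laplace noise of DP-RCP by Cauchy noise attains this order, while no choice of the Laplace scale does. Smoothing the bids can make the reserve cycle. We have not determined the best loss in symmetric markets, where Theorem~\ref{thm:lower} does not apply, or the loss when bidders may overbid.

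\appendix

\section{Auxiliary Lemmas}\label{app:aux}

We fix the bidding functions $\beta$ of one stage. Let $c(r)$ be the total cost of misreporting given the reserve $r$, so that $c=\E c(r)$. In a regular market we put $a=q/(2L)\le1/2$ and $\kappa=q/(4L\mu^2)$. There $D^{(1)}$ is $L$-Lipschitz, so $D^{(1)}(r)\ge q/2$ whenever $r\ge p^c-a$. Also $Q(0)\le L$ and $|\rev'|\le L$.

\subsection{The Cost of Bidding below the Reserve}

\begin{lemma}\label{lem:withhold}
In a regular market, suppose $D^{(1)}(r)\ge q/2$ and let $W(r)=\sum_i\PP(b_i<r<v_i)$. Then $c(r)\ge qW(r)^2/(4L)$. If moreover $p_\lambda(\beta)<r<p^c$, then $c(r)\ge\kappa(p^c-r)^2$.
\end{lemma}

\begin{proof}
If $b_i<r<v_i$ and $m_i\le r$, then bidder $i$ loses and $M_i=r$. Since $G_i(r)\ge q/2$,
\[
c(r)\ge\frac q2\sum_i\E\bigl[(v_i-r)\1\{b_i<r<v_i\}\bigr].
\]
The sum integrates $v-r$ against a measure on $(r,1]$ with mass $W(r)$ and density at most $L$. It is therefore at least $W(r)^2/(2L)$. If $r>p_\lambda(\beta)$, then $\sum_i\PP(b_i\ge r)\le\lambda$, so $W(r)\ge Q(r)-\lambda\ge(p^c-r)/\mu$.
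\end{proof}

\subsection{The Cost of Shading above the Reserve}

\begin{lemma}\label{lem:compete}
In any market, let $y_0\ge r$ and $y_j=\max(b_j,y_0)$. Suppose that $G_j'\ge\kappa'\psi_j$ on $[y_0,1]$, where $\kappa'>0$ and $0\le\psi_j\le1$. Let $I_j=\int\psi_j(x)\1\{y_j\le x<v_j\}\,dx$. Then $c(r)\ge\frac{\kappa'}4\sum_j\E I_j^2$.
\end{lemma}

\begin{proof}
The events $\{y_j<m_j<v_j\}$ are disjoint. Consider one of them. If $j$ loses, she forgoes at least $v_j-m_j$. If $j$ wins, the rival with value $m_j$ loses while facing a price of at most $y_j$, and forgoes at least $m_j-y_j$. Since $m_j$ is independent of $v_j$,
\[
c(r)\ge\kappa'\sum_j\E\int\min(v_j-x,\,x-y_j)\,\psi_j(x)\,\1\{y_j\le x<v_j\}\,dx .
\]
Given $I_j$, the integral is smallest when $\psi_j$ equals $1$ on a piece of length $I_j/2$ at each end of the interval. Its value is then $I_j^2/4$.
\end{proof}

\subsection{Windfall and Revenue Loss in One Stage}

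\begin{lemma}\label{lem:stage}
In a regular market, suppose $\PP(r\le p^c)\ge1/2$. Then the windfall $\xi$ and the loss $\ell$ of the stage are both at most $C(X+\sqrt c)$, where $C$ depends only on $L,q,h$.
\end{lemma}

\begin{proof}
Let $S=\sum_j\int_{p^c}^1\PP(b_j\le x<v_j)(1-G_j(x))\,dx$, which is $0$ when $n=1$. On $[p^c,1]$, any product of distinct $D_k$ is at least $q$. Hence on this interval
\begin{equation}\label{eq:rivals}
q\sum_{i\ne j}(1-D_i)\le1-G_j\le\sum_{i\ne j}(1-D_i),\qquad G_j'\ge q\sum_{i\neq j}D_i'\ge hq(1-G_j).
\end{equation}
For $r\le p^c$, apply Lemma~\ref{lem:compete} with $y_0=p^c$ and $\psi_j=1-G_j$. Then $S=\sum_j\E I_j$, and $I_j=0$ unless $v_j>p^c$. By Cauchy--Schwarz, $S^2\le\lambda\sum_j\E I_j^2\le4\lambda c(r)/(hq)$. Averaging over $r\le p^c$ and using $\lambda\le L$ gives $S^2\le8Lc/(hq)$.

For the windfall, split the integral~\eqref{eq:windfall} at $p^c$ and sum over $i$. The part below $p^c$ is at most $Q(0)X\le LX$. Above $p^c$, the event requires $v_i>x$ and $b_j\le x<v_j$ for some $j\ne i$. By~\eqref{eq:rivals}, this part is at most $S/q$.

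For the loss, we have
\[
\ell\le\bigl(\rev(p^c)-\E\rev(r)\bigr)+\E\min(W(r),1)+\E\int_r^1\1\{b^{(2)}\le x<v^{(2)}\}\,dx .
\]
The first term is at most $LX$. Since $\PP(r<p^c-a)\le X/a$, Lemma~\ref{lem:withhold} and Jensen's inequality bound the second by $X/a+\sqrt{4Lc/q}$. The event in the third term requires $b_j\le x<v_j$ and $m_j>x$ for some $j$, so that term is at most $X+S$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:exist}}

\begin{proof}
The state of a stage is its announced clearing price $p\in[0,p^c]$, which can be read off from $P_t$. Stage 1 is an additional isolated state.

\emph{One bidder against truthful rivals.} Call $x\in[0,p^c]$ feasible for bidder $i$ if $Q(x)-\lambda\le1-D_i(x)$. The feasible prices form a compact interval containing $p^c$. The \emph{cap at $x$} bids $x$ on an interval $(x,\bar v]$ of probability $Q(x)-\lambda$, and is truthful elsewhere. It yields clearing price exactly $x$. By the tie-breaking rule, its cost in state $p$ is
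\[
k_i(x;p)=\E\bigl[(v_i-M_i)_+\1\{M_i>x,\ x<v_i\le\bar v\}\bigr].
\]
Any bidding function that yields price $x$ must bid at most $x$ on a set of values above $x$ of probability at least $Q(x)-\lambda$. So $x$ is feasible. By monotonicity this set contains $(x,\bar v]$ up to a null set, so the cost is at least $k_i(x;p)$.

The function $k_i$ is continuous. Indeed, the CDFs are continuous on $[0,1]$, $M_i$ has no atom in $(0,1)$, and the reserve distribution is continuous in $p$ in total variation. By the contraction principle, the optimal payoff of bidder $i$ against permanently truthful rivals is the continuous solution of
\[
V_i(p)=\E U_i(r)+\max_{x\text{ feasible}}\bigl\{\gamma V_i(x)-k_i(x;p)\bigr\}.
\]
Let $x_i(p)$ be a maximizer. The stage utility of a fixed cap is nonincreasing in the reserve, so $V_i$ is nonincreasing on $[0,p^c]$.

\emph{The equilibrium.} In state $p_t$, a bidder with the smallest $x_i(p_t)$ caps at that price, and the others are truthful. Thus $p_{t+1}=\min_ix_i(p_t)$. If the price ever leaves this path, everyone is truthful from then on.

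Let $\Pi_{j,t}$ be the discounted payoff of bidder $j$ from stage $t$ along the path. Her stage utility is at least $\E U_j(r)-k_j(x_j(p_t);p_t)$, and $V_j(p_{t+1})\ge V_j(x_j(p_t))$. Hence $\Pi_{j,t}-V_j(p_t)\ge\gamma(\Pi_{j,t+1}-V_j(p_{t+1}))$. As payoffs are bounded, $\Pi_{j,t}\ge V_j(p_t)$ for all $t$.

A deviation that keeps the price on the path does not raise the stage utility, because truthful bidding is optimal within a stage and the cap is the cheapest way to reach its price. Now let $t$ be the first stage in which $j$ induces a price $y\ne p_{t+1}$. Her continuation payoff is at most $V_j(y)$. If she is the capping bidder, her payoff from stage $t$ is at most $V_j(p_t)\le\Pi_{j,t}$.

Otherwise $\Pi_{j,t}\ge\bar u_j+\gamma V_j(p_{t+1})$, which settles the case $y>p_{t+1}$. If $y<p_{t+1}$, the rival's cap does not change which bids exceed $y$, and it can only lower $M_j$. So $y$ is feasible for $j$ and costs her at least $k_j(y;p_t)$. Her payoff is at most
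\[
\bar u_j-k_j(y;p_t)+\gamma V_j(y)\le\bar u_j+\gamma V_j(x_j(p_t))\le\bar u_j+\gamma V_j(p_{t+1})\le\Pi_{j,t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
All constants depend only on $L,\mu,q,h$. For $t\ge2$, let $g_t=p^c-p_t\in[0,1]$ be the gap in stage $t$. Then $X_t\le g_t+\nu$, with $\nu$ as in~\eqref{eq:nu}. The noise is symmetric, so Lemma~\ref{lem:stage} applies in every stage.

\emph{Step 1: sustaining a gap is costly.} Suppose $g_{t+1}\ge(g_t+s)/2$. For $0<y<ag_{t+1}$, the reserve $r=p^c-y$ lies in $(p_{t+1},p^c)$ and exceeds $p^c-a$. Lemma~\ref{lem:withhold} gives $c(r)\ge\kappa y^2$. Both $s$ and $|y-g_t|$ are at most $2g_{t+1}$, so the density of $P_t$ at $r$ is at least $s/(8\pi g_{t+1}^2)$. Integrating over $y$ gives $c_t\ge\kappa_1sg_{t+1}$, where $\kappa_1=\kappa a^3/(24\pi)$. In all cases, therefore,
\begin{equation}\label{eq:gap}
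g_{t+1}\le\frac{g_t+s}2+\frac{c_t}{\kappa_1s}.
\end{equation}

\emph{Step 2: equilibrium costs are small.} Let bidder $i$ switch to truthful bidding from stage $t$ onward. In stage $t$ she saves her cost. Every later reserve is at most $\min(1,p^c+|z|)$, so in each later stage she receives at least $\E U_i(\min(1,p^c+|z|))$. These amounts sum over $i$ to at least $U(p^c)-\nu$. In equilibrium, the total utility in stage $t+k$ is at most $U(p^c)+X_{t+k}+\xi_{t+k}$. Summing the $n$ equilibrium conditions gives
\[
\E c_t\le\sum_{k\ge1}\gamma^k\,\E\bigl[X_{t+k}+\xi_{t+k}+\nu\bigr].
\]
Put $\bar g_t=\sup_{t'\ge t}\E g_{t'}$ and $\bar c_t=\sup_{t'\ge t}\E c_{t'}$, which is finite by~\eqref{eq:crude}. Lemma~\ref{lem:stage} and Jensen's inequality give $\bar c_t\le C_1\gamma(\bar g_{t+1}+\nu+\sqrt{\bar c_t})$. Since $C_1\gamma\sqrt{\bar c_t}\le(\bar c_t+C_1^2\gamma^2)/2$,
\begin{equation}\label{eq:cost}
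\bar c_t\le C_2\gamma\,(\bar g_{t+1}+\nu+\gamma).
\end{equation}

\emph{Step 3: the gap contracts.} Let $K=\max(1,4C_2/\kappa_1)$. Taking expectations and suprema in~\eqref{eq:gap}, and using~\eqref{eq:cost} and $s\ge K\gamma$, we get
\[
\bar g_{t+1}\le\frac{\bar g_t+s}2+\frac{\bar g_{t+1}+\nu+s}4,\qquad\text{that is,}\qquad\bar g_{t+1}\le\frac23\bar g_t+s+\frac\nu3 .
\]
As $\bar g_2\le1$, it follows that $\bar g_t\le(2/3)^{t-2}+3s+\nu$. By~\eqref{eq:cost}, $\sqrt{\bar c_t}\le\sqrt{C_2}\,(\bar g_t+\nu+s)$. Lemma~\ref{lem:stage} now gives $\E\ell_t\le C_3(\bar g_t+\nu+s)$, and~\eqref{eq:nu} completes the proof.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:light}}

\begin{proof}
For a threshold $\tau$, let $B_t=\{X_t\le\tau\}$, an event determined by $P_t$. Suppose we can choose $g$ and $\tau$ so that $C_0(w_1+w_2)\le g/2$ and, on $B_t$,
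\begin{equation}\label{eq:cheap}
\E\bigl[Y_t^2\1\{Y_t\le g\}\mid P_t\bigr]+C_0w_1(\tau+w_1)\le\gamma g/4 .
\end{equation}
Then~\eqref{eq:dev} gives $\gamma g\,\PP(B_t)/4\le C_0\Lambda_t$. So the average of $\PP(B_t)$ over $t\le T$ is at most $4C_0^2\loss_T/g$. If this average is at most $1/2$, then~\eqref{eq:kink} gives $\loss_T\ge\theta\tau/2$. Hence
\[
\loss_T\ge\min\bigl\{g/(8C_0^2),\ \theta\tau/2\bigr\}.
\]
It remains to choose $g$ and $\tau$, with $\alpha$ sufficiently small.

(a) Take $g=2/3$ and $\tau=\alpha\sqrt\gamma$. On $B_t$ we have $Y_t\le\tau$, so the left side of~\eqref{eq:cheap} is at most $(1+2C_0)\alpha^2\gamma$.

(b) Let $m>0$ be a median of $|Z|$. For $t\ge2$, let $d=p^c-p_\lambda(\beta_{t-1})\ge0$. With probability $1/4$ we have $Z\le-m$. Therefore
\[
X_t\ge\tfrac14\min(d+\sigma m,\,2/3),\qquad\Bigl(\E_{r\sim P_t}(r-p^c)^2\Bigr)^{1/2}\le\min\bigl(d+\sigma\sqrt{\E Z^2},\,1\bigr).
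\]
So $\E[Y_t^2\mid P_t]\le AX_t^2$ for some $A\ge1$ depending only on $Z$, and this also holds for $t=1$. If $\sigma\E|Z|\le\alpha$, the mechanism is $(0,\alpha)$-clearing and the choices in (a) satisfy~\eqref{eq:cheap}. Otherwise $X_t$ is bounded below by a positive constant in every stage, and so is $\loss_T$ by~\eqref{eq:kink}.

(c) Take $g=\frac23\gamma^{1/3}$ and $\tau=\alpha\gamma^{2/3}\le1/8$. Let $P_t$ put weight $\eta$ on the uniform distribution and the rest on a point $x$. Then $X_t\ge\eta/4+(1-\eta)|x-p^c|$. On $B_t$ this gives $\eta\le4\tau$ and $|x-p^c|\le2\tau$. The left side of~\eqref{eq:cheap} is thus at most $4\tau^2+4\tau g^2+2C_0\tau^2$. For small $\alpha$ this is at most $\gamma^{4/3}/6=\gamma g/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:laplace}}

\begin{proof}
Let $\sigma=K\sqrt\gamma$, and let $g_t=p^c-p_\lambda(\beta_{t-1})$ for $t\ge2$. In a pure equilibrium the path is deterministic, so $c_t\le2\gamma$ by~\eqref{eq:crude}.

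Suppose that $g_{t+1}>y:=\max(g_t-\sigma,2\sigma)$. The event $p^c-r\in(y-\sigma,y)$ corresponds to a noise interval of length $\sigma$ inside $[-2\sigma,2\sigma]$, so it has probability at least $e^{-2}/2$. By~\eqref{eq:G}, Lemma~\ref{lem:withhold} applies to all these reserves. It gives $c_t\ge\kappa\sigma^2e^{-2}/2$, which exceeds $2\gamma$ when $K$ is large.

Hence $g_{t+1}\le\max(g_t-\sigma,2\sigma)$ for all $t\ge2$. From some stage on, $g_t\le2\sigma$ and $X_t\le3\sigma$. Lemma~\ref{lem:stage} then gives $\ell_t\le C\sqrt\gamma$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:cycle}}\label{app:cycle}

\subsection{Proof of Theorem~\ref{thm:cycle}}

\begin{proof}
Constants may depend on $D,n,\lambda,\delta$, but not on $\eps$, $\gamma$ or $t$. We take $\eps$ sufficiently large.

\emph{Step 1: bids above the reserve are nearly truthful.} Given $(r_t,\beta_t)$, let
\[
S_t=\sum_j\E\bigl(v_j-\max(b_j,r_t)\bigr)_+ .
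\]
By~\eqref{eq:windfall}, each bidder's windfall in stage $t$ is at most $S_t$. For any $y\in(0,1)$, the density $G_j'$ is bounded away from zero on $[y,1]$. Lemma~\ref{lem:compete} with $y_0=\max(r_t,y)$ and $\psi_j=1$, followed by Cauchy--Schwarz, gives $S_t\le ny+C(y)\sqrt{c_t}$. By~\eqref{eq:crude},
\[
\E S_t\le\omega_0(\gamma):=\inf_{0<y<1}\bigl(ny+C(y)\sqrt{2\gamma}\bigr),
\]
and $\omega_0(\gamma)\to0$ as $\gamma\to0$.

\emph{Step 2: smoothing overshoots.} Under truthful bids the smoothed demand is $\tilde Q(x)=\E Q(x-z)$. It is $L$-Lipschitz with $L=n\max D'$. The noise is symmetric, with variance $2/\eps^2$ and exponential tails. Taylor's theorem therefore gives $\tilde Q(p^c)=\lambda+(Q''(p^c)+o(1))/\eps^2$, where $Q''(p^c)=-nD''(p^c)>0$. With $\zeta=Q''(p^c)/(2(L+1)\eps^2)$ we obtain
\begin{equation}\label{eq:overshoot}
\tilde Q(p^c+\zeta)\ge\lambda+\zeta .
\end{equation}
Also $\tilde Q(p^c+\delta)<\lambda$ for large $\eps$. Since nobody overbids, every reserve is at most $p^c+\delta$.

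\emph{Step 3: a low reserve is followed by a high one.} Suppose $r_t\le\delta$ and $r_{t+1}<x:=p^c+\zeta$. Then $\tilde Q_{\beta_t}(x)\le\lambda$. Let $f\le\eps/2$ be the noise density. Using~\eqref{eq:overshoot} and splitting the integral at $\delta$,
\[
\zeta\le\tilde Q(x)-\tilde Q_{\beta_t}(x)=\sum_j\E\int_{b_j}^{v_j}f(x-y)\,dy\le n\PP(z>p^c-\delta)+\frac\eps2S_t .
\]
The first term on the right is at most $\zeta/2$, so $S_t\ge\zeta/\eps$. By Markov's inequality,
\begin{equation}\label{eq:up}
\PP(r_t\le\delta,\ r_{t+1}<p^c+\zeta)\le C\eps^3\omega_0(\gamma).
\end{equation}

\emph{Step 4: a high reserve is followed by a low one.} Let bidder $i$ replace $\beta_{i,t}(v)$ by $\beta_{i,t}(v)\1\{v\ge r_t\}$ in stage $t$, and bid truthfully afterwards. Only losing bids change, so her utility in stage $t$ is the same. Let $r^{[i]}\le r_{t+1}$ be the resulting reserve. The deviation gives her at least $U_i(r^{[i]})$ in stage $t+1$. The equilibrium gives her at most $U_i(r_{t+1})+S_{t+1}$ in that stage, and at most $1$ in each later stage. Hence
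\begin{equation}\label{eq:zero}
\E\bigl[U_i(r^{[i]})-U_i(r_{t+1})\bigr]\le\omega_0(\gamma)+2\gamma ,
\end{equation}
and the expression inside the expectation is always nonnegative.

Suppose $r_t\ge p^c+\zeta$ and $r_{t+1}>\delta$. Then $\tilde Q_{\beta_t}(r_{t+1})=\lambda$. Values of at least $r_t$ contribute at most $Q(r_t)\le\lambda-\zeta/C_1$ to this smoothed demand. So for some bidder $i$, her values below $r_t$ contribute at least $\zeta/(nC_1)$. After her deviation they contribute at most $\PP(z>\delta)\le\zeta/(2nC_1)$. Every smoothed demand is $(n\eps/2)$-Lipschitz, so
\[
r^{[i]}\le r_{t+1}-\frac{\zeta}{n^2C_1\eps},
\]
where the subtracted term is at most $\delta/2$ for large $\eps$. The function $G_i(1-D)$ is bounded away from zero on $[\delta/2,p^c+\delta]$. Thus $U_i(r^{[i]})-U_i(r_{t+1})\ge1/(C_2\eps^3)$. Summing~\eqref{eq:zero} over $i$ yields
\begin{equation}\label{eq:down}
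\PP(r_t\ge p^c+\zeta,\ r_{t+1}>\delta)\le C\eps^3\bigl(\omega_0(\gamma)+2\gamma\bigr).
\end{equation}

\emph{Step 5: the cycle.} Let $\omega(\gamma)=C(\omega_0(\gamma)+2\gamma)$. Since $r_1=0$, a union bound over~\eqref{eq:up} and~\eqref{eq:down} proves the first claim. In a pure equilibrium these probabilities are $0$ or $1$, so they all vanish when $\eps^3\omega(\gamma)<1$. The revenue in stage $t$ is at most $\rev(r_t)$, and $\rev'\le1$. It is therefore at most $\rev(0)+\delta$ in odd stages and at most $\rev(p^c)+\delta$ in even stages. Averaging gives the bound on the loss.
\end{proof}

\end{document}
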